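\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Smart Meter Privacy for Markov Loads\\ with an Alternative Energy Source:\\ A Hierarchy of Iterated Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An alternative energy source (AES) of limited average power can hide part of the users' demand from their smart meters (SMs). The least information leakage rate is known when the demand is independent over time. We study stationary finite-state Markov demands, with arbitrary correlation among users, under causal policies that waste no energy. We first give a single-letter convex program that determines the least leakage up to an explicit gap, which vanishes for a class of loads with memory. We then sample an irreducible continuous-time chain every $\delta$ seconds and let $\delta\to0$. At every power insufficient for perfect privacy the leakage per second diverges, and the power determines the form of the divergence. There are explicit thresholds $0=P_0<P_1<\cdots$ such that, for $P_{k-1}\le P<P_k$, the leakage is of the order of the $k$-fold iterated logarithm of $1/\delta$. We find every divergent term, with exact coefficients given by nested linear programs. For positive power, the same formula accounts for a short perfect forecast and for a small amount of wasted energy. Finally, for a symmetric random walk load $X$ with unit steps, the power needed to keep the leakage below a fixed positive level is $\E\min\{X,\log^*(1/\delta)\}+O(1)$, uniformly in the number of load levels.
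\end{abstract}

\section{Introduction}

A smart meter (SM) tells the utility provider (UP) how much power a user draws from the grid. The more often it reports, the more it discloses: slow readings show when a house is occupied, while fast readings show individual appliances being switched \cite{MM}. A user with an alternative energy source (AES) can serve part of the demand out of the sight of the meter. The basic question is how much privacy a given AES provides against a meter of a given speed.

G\'omez-Vilardeb\'o and G\"und\"uz \cite{GG} study the \emph{privacy-power function}, the least mutual information rate between the demands and the readings under an average power constraint on the AES. Their energy management unit (EMU) acts causally and never draws more from the grid than is demanded. They obtain a single-letter formula for demands that are independent and identically distributed (i.i.d.) over time, and leave time-correlated demands open. The speed of the meter cannot be studied in an i.i.d. model, since successive samples of a physical load become more dependent as the meter gets faster.

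Related work has mostly concerned storage. Energy harvesting and wasted energy are studied numerically in \cite{TGP}. For i.i.d. loads, single-letter formulas are known for a renewable source with zero or infinite storage \cite{GGP}, and for a battery alone \cite{LKM}. For Markov loads, the battery problems have been expressed as dynamic programs over the beliefs of the UP \cite{LKM,GG2}.

With memory, the privacy-power function is a nonanticipative rate-distortion function \cite{GP} for a one-sided distortion measure. Explicit expressions for such functions have been developed for special cases, notably Gaussian sources and the binary symmetric Markov source \cite{SKC}, while general finite chains are treated by numerical dynamic programming \cite{HCS}. In continuous time, causal coding of processes with continuous paths is studied in \cite{GK}, and noncausal coding of jump processes in \cite{ADSV}. The behaviour found below comes from the combination of jumps, causality and a hard constraint. To our knowledge it has not been observed before.

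We consider stationary finite-state Markov loads in the model of \cite{GG}. We first show that replacing $I(X;Y)$ in the i.i.d. formula by $I(X;Y|X')$, where $X'$ is the next load, gives the privacy-power function up to an explicit gap. This functional is known in stochastic thermodynamics as the nonpredictive information \cite{Still} or learning rate, and our converse is a version of the known bound of the learning rate by the transfer entropy rate \cite{HBS}. The new part is a policy that nearly attains it for every prescribed joint law of load and reading. For a sampled continuous-time chain, the gap in nats per second is bounded independently of the sampling period $\delta$ and the power $P$.

Our main result concerns irreducible continuous-time chains. For each fixed $P$, the least leakage per second as $\delta\to0$ is a finite sum
\[
c_1\ln\tfrac1\delta+c_2\ln\ln\tfrac1\delta+c_3\ln\ln\ln\tfrac1\delta+\cdots+O(1),
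\]
whose coefficients are the values of nested linear programs. Let $P_k$ be the average power needed to keep the readings below every load that is at most $k$ jumps away. For $P_{k-1}\le P<P_k$, the first nonzero coefficient is $c_k$. Thus each switching event that the AES can absorb adds one logarithm, and the leakage is bounded only when it can be made zero. If $P>0$ and the EMU may also look $\tau$ seconds ahead and waste average power $w$, the same expansion holds with $\delta+\tau+w$ in place of $\delta$, as this sum tends to zero. In particular, causality, which costs nothing for i.i.d. loads, has an unbounded cost here.

Section \ref{sec:model} presents the model and the single-letter bounds. Section \ref{sec:ct} proves the expansion and identifies the thresholds. Section \ref{sec:rw} proves a $\log^*$ law for the power required by a symmetric random walk load, uniformly in its number of levels. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

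\section{System Model}\label{sec:model}

There are $N$ users. The vector of their demands in slot $t$, the \emph{input load}, is denoted by $X_t$. It is a stationary Markov chain on a finite set $\X\subset\mathbb{R}_+^N$, $|\X|\ge2$, with transition matrix $K$ and marginal law $\pi>0$. The vector of SM readings, the \emph{output load}, is $Y_t$. Inequalities, minima $\wedge$ and positive parts of vectors are taken coordinatewise, and $|\cdot|$ is the $\ell_1$ norm. Information is measured in nats.

\begin{definition}
A \emph{causal rule} of length $n$ produces each $Y_t$, $t\le n$, from $X^t=(X_1,\dots,X_t)$ and private randomness independent of the load. It is an \emph{energy management policy} if $0\le Y_t\le X_t$ for all $t$. Its leakage rate is $\frac1nI(X^n;Y^n)$, and its AES power is $\frac1n\sum_t\E|(X_t-Y_t)^+|$.
\end{definition}

\begin{definition}
The \emph{privacy-power function} $\mathcal I(P)$ is the infimum of $\limsup_n\frac1nI(X^n;Y^n)$ over all sequences of policies whose AES powers have limit superior at most $P$.
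\end{definition}

Let $\X_i$ be the set of demands of user $i$, and put $\Y=\X_1\times\dots\times\X_N$ and $\Z=\X\times\Y$. The least element of $\Y$ is denoted by $\underline x$. The constant output $\underline x$ gives perfect privacy with power $P_\infty=\E|X-\underline x|$.

By a \emph{joint law} we mean a probability distribution $\mu$ on $\Z$ with first marginal $\pi$. Let $\M(P)$ be the polytope of joint laws under which $Y\le X$ and $\E|X-Y|\le P$. For a joint law $\mu$, define
\[
\Phi(\mu)=I(X;Y|X')=I(X;Y)-I(X';Y),
\]
where $(X,Y,X')$ has law $\mu(x,y)K(x,x')$. Mutual information is convex in the channel, so $\Phi$ is convex; it is also continuous. Finally, $I(\pi,K')$ denotes the mutual information across a channel $K'$ with input law $\pi$.

\begin{theorem}\label{t:single}
Write $K=(1-\alpha)\mathrm{Id}+\alpha K'$, where $0<\alpha\le1$ and $K'$ is a stochastic matrix. Then, for all $P\ge0$,
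\begin{equation}\label{e:single}
0\le\mathcal I(P)-\min_{\mu\in\M(P)}\Phi(\mu)\le\alpha I(\pi,K').
\end{equation}
\end{theorem}

We use two lemmas. Neither assumes $Y_t\le X_t$, which will let us treat wasted energy later. The first is a randomized version of \cite[Theorem 2]{GG}.

\begin{lemma}\label{l:round}
The outputs can be restricted to $\Y$ without increasing the leakage, $\E|(X_t-Y_t)^+|$ or $\E|(Y_t-X_t)^+|$.
\end{lemma}

\begin{IEEEproof}
Clip coordinate $i$ of each output to $[\min\X_i,\max\X_i]$. This increases neither expectation. Then round it at random to one of its two neighbours in $\X_i$, preserving its mean. For $x\in\X_i$, both $(x-y)^+$ and $(y-x)^+$ are affine in $y$ between neighbours, so rounding changes neither expectation. The leakage does not increase, by data processing.
\end{IEEEproof}

\begin{lemma}\label{l:core}
a) If a causal rule has outputs in $\Y$, and $\bar\mu$ is the average of the laws of $(X_t,Y_t)$, $t\le n$, then $I(X^n;Y^n)\ge n\Phi(\bar\mu)$.

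b) For every joint law $\mu$, there is a causal rule with $(X_t,Y_t)\sim\mu$ and $\Pr\{Y_{t+1}\ne Y_t\}\le\alpha$ for all $t$, such that
\[
I(X^n;Y^n)\le H(\pi)+n\big[\Phi(\mu)+\alpha I(\pi,K')\big].
\]
\end{lemma}

\begin{IEEEproof}
a) Causality and the Markov property give the Markov chain $Y^t-X_t-X_{t+1}$. Hence
\begin{align*}
I(X^n;Y^n)&\ge\sum_{t=1}^nI(X_t;Y_t|Y^{t-1})\\
&=\sum_{t=1}^n\big[I(X_t;Y^t)-I(X_t;Y^{t-1})\big]\\
&\ge\sum_{t=1}^n\big[I(X_t;Y^t)-I(X_{t+1};Y^t)\big]\\
&=\sum_{t=1}^nI(X_t;Y^t|X_{t+1}).
\end{align*}
Each term is at least $I(X_t;Y_t|X_{t+1})$, and the claim follows from the convexity of $\Phi$.

b) Note that $\pi K'=\pi$, and define two channels by
\begin{align*}
W(y|x)&=\mu(x,y)/\pi(x),\\
W'(y|x)&=\textstyle\sum_{\tilde x}\mu(\tilde x,y)K'(\tilde x,x)/\pi(x).
\end{align*}
Draw $Y_1$ from $W(\cdot|X_1)$. For $t\ge2$, given $X_t=x$ and $Y_{t-1}=y$, set $F_t=1$ with probability
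\[
\frac{\alpha W'(y|x)}{(1-\alpha)W(y|x)+\alpha W'(y|x)},
\]
and $F_t=0$ otherwise. If $F_t=0$, \emph{hold} the reading: $Y_t=y$. If $F_t=1$, \emph{refresh} it: draw $Y_t$ from $W(\cdot|x)$.

Suppose that $(X_{t-1},Y_{t-1})\sim\mu$. The denominator above is then $\Pr\{Y_{t-1}=y|X_t=x\}$. Therefore $(X_t,Y_{t-1},Y_t,F_t)$ takes the values $(x,y,y',0)$ and $(x,y,y',1)$ with respective probabilities
\[
(1-\alpha)\mu(x,y')1\{y=y'\},\qquad\alpha\mu(x,y')W'(y|x).
\]
By induction, $(X_t,Y_t)\sim\mu$ for all $t$, and $F_t$ is a Bernoulli$(\alpha)$ variable independent of $(X_t,Y_t)$. Given $F_t=1$, we have the Markov chain $Y_{t-1}-X_t-Y_t$. Consequently,
\begin{align*}
I(X_t;Y_{t-1}|Y_t)&\le I(X_t;Y_{t-1},F_t|Y_t)\\
&=\alpha I(X_t;Y_{t-1}|Y_t,F_t=1)\\
&\le\alpha I(X_t;Y_{t-1}|F_t=1)\le\alpha I(\pi,K'),
\end{align*}
where the last step is data processing in the definition of $W'$. The chain rule gives
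\[
I(X_t;Y_t|Y_{t-1})=\Phi(\mu)+I(X_t;Y_{t-1}|Y_t).
\]
Finally, $I(X^n;Y_1)\le H(\pi)$, and for $t\ge2$,
\begin{align*}
I(X^n;Y_t|Y^{t-1})&=H(Y_t|Y^{t-1})-H(Y_t|X_t,Y_{t-1})\\
&\le I(X_t;Y_t|Y_{t-1}).
\end{align*}
Summing over $t$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:single}]
For the achievability, apply Lemma \ref{l:core}b to a minimizer of $\Phi$ on $\M(P)$. For the converse, apply Lemmas \ref{l:round} and \ref{l:core}a to an admissible sequence of policies. Every limit point of the laws $\bar\mu$ lies in $\M(P)$, and $\Phi$ is continuous.
\end{IEEEproof}

\begin{remark}
The gap is zero if the load keeps its value with probability $1-\alpha$ and is otherwise redrawn from $\pi$. This gives an exact single-letter formula that covers \cite[Theorem 1]{GG} for finite alphabets ($\alpha=1$), and every irreducible two-state chain with nonnegative correlation. Such chains are also a tractable class in dynamic information design \cite{RSV}. Since $\mu$ is arbitrary in Lemma \ref{l:core}, the bounds (\ref{e:single}) hold equally for any single-letter distortion constraint on finite alphabets.
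\end{remark}

\section{Continuous-Time Input Loads}\label{sec:ct}

From now on the demand is a stationary irreducible continuous-time chain on $\X$, with generator $Q$ and largest exit rate $\Lambda$. It is sampled every $\delta$ seconds, so $K=e^{\delta Q}$. We write $\Phi_\delta$ for $\Phi$. We may take $\alpha=1-e^{-\Lambda\delta}\le\Lambda\delta$, so the gap in Theorem \ref{t:single} is at most $\Lambda H(\pi)$ nats per second, for all $\delta$ and $P$.

We also consider two relaxations of the model. With a \emph{forecast} of $h$ slots, $Y_t$ may depend on $X^{t+h}$. With \emph{wasted power} $w>0$, the constraint $Y_t\le X_t$ is replaced by
\[
\limsup_n\frac1n\sum_{t=1}^n\E|(Y_t-X_t)^+|\le w.
\]
Let $\Lk_{\delta,h,w}(P)$ be the resulting privacy-power function divided by $\delta$, that is, in nats per second. The original model is $h=w=0$. Using $I(X^{n+h};Y^n)$ in place of $I(X^n;Y^n)$ does not affect the limit. Put
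\[
\eps=\delta+h\delta+w,\qquad L_0=1/\eps,\qquad L_j=\ln L_{j-1}.
\]

For a joint law $\mu$ and a pair $z=(x',y)$, let
\[
g_\mu(z)=\sum_{x\ne x'}\mu(x,y)Q(x,x').
\]
This is the rate at which jumps of the load, with the reading frozen, lead to $z$. For a set $\M$ of joint laws, $\supp\M$ is the union of their supports.

\begin{definition}\label{d:lp}
Let $\M_0=\M(P)$ and $\B_0=\Z\setminus\supp\M_0$. For $j\ge1$, define
\begin{align*}
f_j(\mu)&=\textstyle\sum_{z\in\B_{j-1}}g_\mu(z),\\
c_j(P)&=\min\{f_j(\mu):\mu\in\M_{j-1}\},\\
\M_j&=\{\mu\in\M_{j-1}:f_j(\mu)=c_j(P)\},\\
\B_j&=\supp\M_{j-1}\setminus\supp\M_j.
\end{align*}
\end{definition}

Each linear program minimizes the rate of jumps into the pairs that the preceding one has ruled out. The sets $\B_j$ are disjoint, so there is a first $m\le|\Z|$ with $\B_m=\emptyset$. Then $c_j=0$ for $j>m$, and the sets $\B_0,\dots,\B_{m-1}$ and $\supp\M_m$ partition $\Z$.

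\begin{theorem}\label{t:main}
Fix an irreducible generator $Q$ on the finite set $\X$, and a power $P>0$. There are $C<\infty$ and $\eps_0>0$, depending only on $\X$, $Q$ and $P$, such that
\begin{equation}\label{e:main}
\Big|\Lk_{\delta,h,w}(P)-\sum_{j=1}^mc_j(P)L_j\Big|\le C
\end{equation}
whenever $\eps\le\eps_0$. The same holds for $P=0$ if $h=w=0$.
\end{theorem}

The following informal picture explains the iterated logarithms. If the load falls below the current reading, the reading must fall in the same slot. This dates the event to within $\delta$ and costs about $L_1$ nats. A reserve that absorbs one jump avoids this, but the reserve must then be restored. Restoring it after a random time of order $s$ costs $\ln(1/s)$ nats, and with probability of order $s$ a second jump comes first and costs $L_1$. The best choice is $s\approx1/L_1$, for a cost of $L_2$. A deeper reserve repeats the argument.

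In the rest of this section, $\eps$ is sufficiently small, implied constants depend only on $\X$, $Q$ and $P$, and $\dist$ is the $\ell_1$ distance. The first lemma simplifies $\Phi_\delta$. Define
\[
\Psi_\delta(\mu)=\sum_{z\in\Z}g_\mu(z)\ln\frac1{\mu(z)+\delta}.
\]

\begin{lemma}\label{l:psi}
Uniformly over joint laws $\mu$ and small $\delta$,
\[
\Phi_\delta(\mu)/\delta=\Psi_\delta(\mu)+O(1).
\]
\end{lemma}

\begin{IEEEproof}
Since $X$ and $X'$ have the same law, $\Phi_\delta(\mu)=H(X',Y)-H(X,Y)$. Assume $\Lambda\delta\le1/2$. Replacing $e^{\delta Q}$ by the stochastic matrix $\mathrm{Id}+\delta Q$ changes the law of $(X',Y)$ by $O(\delta^2)$ in $\ell_1$. It therefore changes its entropy by $O(\delta^2\ln(1/\delta))=O(\delta)$ \cite{CT}.

Fix $z=(x',y)$, and write $a=\mu(z)$, $g=g_\mu(z)\le\Lambda$ and $q=-Q(x',x')\le\Lambda$. After the replacement, $z$ has probability $b=(1-\delta q)a+\delta g$. If $b=0$, then $a=g=0$ and $z$ contributes nothing. Otherwise, its contribution to the entropy difference is
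\[
a\ln a-b\ln b=\delta g\ln\frac1b-\delta qa\ln\frac1b-a\ln\frac ba,
\]
where terms with the factor $a$ vanish if $a=0$. The second term is $O(\delta)$ because $a/2\le b\le1$. The third is $O(\delta)$ because $a\ln(1-\delta q)\le a\ln(b/a)\le b-a$. Finally,
\[
\min\{\tfrac12,g\}\le\frac b{a+\delta}\le\max\{1,\Lambda\},
\]
and $g\ln g$ is bounded on $[0,\Lambda]$. The first term is thus $\delta g\ln\frac1{a+\delta}+O(\delta)$. Summing over $z$ proves the lemma.
\end{IEEEproof}

The second lemma shows that departing from the optimum of one linear program cannot gain more than a constant in the later ones.

\begin{lemma}\label{l:lower}
If $\delta\le\eps$ and the joint law $\mu$ satisfies $\dist(\mu,\M_0)=O(\eps)$, then
\[
\Psi_\delta(\mu)\ge\sum_{j=1}^mc_jL_j-O(1).
\]
\end{lemma}

\begin{IEEEproof}
Put $d_j=\eps+\dist(\mu,\M_j)\le3$ and $\ell_j=\ln(9/d_j)>1$. All laws in $\M_j$ vanish on $\B_j$, so $\mu(z)+\delta\le d_j$ for $z\in\B_j$. For the remaining pairs, $\mu(z)+\delta\le2$. Hence
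\begin{equation}\label{e:low1}
\Psi_\delta(\mu)\ge\sum_{j=1}^mf_j(\mu)\ell_{j-1}-O(1).
\end{equation}

There is $\kappa>0$ such that, for $1\le j\le m$,
\begin{equation}\label{e:sharp}
f_j(\nu)\ge c_j+\kappa\dist(\nu,\M_j),\qquad\nu\in\M_{j-1}.
\end{equation}
This is the usual error bound for linear programs \cite{Hof}. To verify it, write $\nu$ as a mixture of vertices of $\M_{j-1}$, with total weight $\theta$ on the nonoptimal ones. Then $\dist(\nu,\M_j)\le2\theta$, while $f_j(\nu)-c_j$ is at least $\theta$ times the least excess of a nonoptimal vertex.

Apply (\ref{e:sharp}) to a point of $\M_{j-1}$ nearest to $\mu$. As $f_j$ is $\Lambda$-Lipschitz, the triangle inequality yields
\[
f_j(\mu)\ge c_j+\kappa d_j-(\kappa+\Lambda)d_{j-1}.
\]
Substitute this in (\ref{e:low1}). The products $d_{j-1}\ell_{j-1}$ are bounded, so with $u_j=d_j\ell_{j-1}$ we obtain
\begin{equation}\label{e:low2}
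\Psi_\delta(\mu)\ge\sum_{j=1}^m(c_j\ell_{j-1}+\kappa u_j)-O(1).
\end{equation}

It remains to compare $\ell_{j-1}$ with $L_j$. Let $e_j=(L_{j+1}-\ell_j)^+$. By hypothesis, $e_0=O(1)$. For $1\le j<m$,
\begin{align*}
\ell_j&=\ln(9\ell_{j-1}/u_j)\ge\ln\ell_{j-1}-\ln(1+u_j),\\
L_{j+1}&\le\ln(\ell_{j-1}+e_{j-1})\le\ln\ell_{j-1}+e_{j-1},
\end{align*}
where the last step uses $\ell_{j-1}>1$. Thus $e_j\le e_{j-1}+\ln(1+u_j)$, and so $e_j\le e_0+\sum_{i=1}^m\ln(1+u_i)$ for all $j<m$. With $\bar c=\sum_jc_j$, inequality (\ref{e:low2}) becomes
\[
\Psi_\delta(\mu)\ge\sum_{j=1}^mc_jL_j+\sum_{j=1}^m\big[\kappa u_j-\bar c\ln(1+u_j)\big]-O(1).
\]
Each bracket is bounded below on $u_j\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:main}]
We begin with the achievability. Choose $\mu_j\in\M_j$ with support $\supp\M_j$, for instance the average of the vertices. For small $\eps$, the mixture
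\[
\mu^*=\Big(1-\sum_{i=1}^m\frac1{L_i}\Big)\mu_m+\sum_{i=1}^m\frac{\mu_{i-1}}{L_i}
\]
belongs to $\M_0$. We have $f_j(\mu_i)=c_j$ for $i\ge j$, and $L_i\ge L_j$ for $i\le j$. Hence $f_j(\mu^*)=c_j+O(1/L_j)$.

Let $\Delta=\max\{1,\max_{(x,y)\in\Z}|x-y|\}$. Let $\rho_0$ be the law of $(X,X)$, and let $\rho_1$ be the product of $\pi$ and the uniform law on $\Y$. For $w'\in\{0,w\}$, put
\[
\mu=\Big(1-C_1\eps-\frac{w'}\Delta\Big)\mu^*+C_1\eps\rho_0+\frac{w'}\Delta\rho_1,
\]
where $C_1=(1+2\Lambda\Delta)/P$. This law wastes at most $w'$, and its AES power is at most
\begin{equation}\label{e:slack}
(1-C_1\eps)P+w'\le P-2\Lambda\Delta\eps.
\end{equation}
If $P=h=w=0$, take $\mu=\mu^*$ instead; the slack in (\ref{e:slack}) will not be needed.

We still have $f_j(\mu)=c_j+O(1/L_j)$. For some constant $c>0$, the mass $\mu(z)$ is at least $cw'$ on $\B_0$, at least $c/L_j$ on $\B_j$ for $j\ge1$, and at least $c$ on $\supp\M_m$. So, for any sampling period $\sigma\le\eps$ with $\sigma+w'\ge\eps/2$,
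\begin{align}
\Psi_\sigma(\mu)&\le\sum_{j=1}^mf_j(\mu)L_j+O(1)\nonumber\\
&=\sum_{j=1}^mc_jL_j+O(1).\label{e:up}
\end{align}

If $\delta+w\ge\eps/2$, take $\sigma=\delta$ and $w'=w$. The rule of Lemma \ref{l:core}b satisfies the constraints, and Lemma \ref{l:psi} and (\ref{e:up}) give the required bound on its leakage.

Otherwise $h\delta>\eps/2$. Take $\sigma=h\delta$ and $w'=0$. Run the rule of Lemma \ref{l:core}b on the chain observed at the slots $t_k=1+kh$, and call its outputs $\hat Y_k\le X_{t_k}$. Throughout the block $t_k\le t<t_{k+1}$, output $\hat Y_k\wedge\hat Y_{k+1}$, provided that this is at most $X_t$ in the whole block. If it is not, output $\underline x$ and set a flag $G_k$ to $1$. This uses a forecast of $h$ slots and wastes nothing.

If the load jumps at most once between $t_k$ and $t_{k+1}$, every $X_t$ in the block equals $X_{t_k}$ or $X_{t_{k+1}}$. Hence $\Pr\{G_k=1\}\le(\Lambda\sigma)^2$. The readings are a function of the $\hat Y_k$ and the flags, and the $\hat Y_k$ depend on the load only through the $X_{t_k}$. The leakage per second is therefore at most
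\[
\Phi_\sigma(\mu)/\sigma+\Lambda H(\pi)+H_{\mathsf B}(\Lambda^2\sigma^2)/\sigma,
\]
where $H_{\mathsf B}$ is the binary entropy. The last term is $O(1)$, and Lemma \ref{l:psi} and (\ref{e:up}) bound the first. Moreover, $(X_t,Y_t)=(X_{t_k},\hat Y_k)$ unless the load jumps in the block or $\hat Y_{k+1}\ne\hat Y_k$. These events have total probability at most $2\Lambda\sigma$, so (\ref{e:slack}) shows that the power is at most $P$.

For the converse, take an admissible sequence of rules. By Lemma \ref{l:round}, we may assume that their outputs lie in $\Y$. Delay the outputs by $h$ slots, filling the first $h$ slots with $\underline x$. This gives a causal rule of length $n+h$ whose total leakage is $I(X^{n+h};Y^n)$. Pass to a subsequence along which the average joint laws of the original and the delayed rules converge, to $\nu$ and $\mu$ respectively. Since $\Pr\{X_{t+h}\ne X_t\}\le\Lambda h\delta$, we have $|\mu-\nu|\le2\Lambda h\delta$.

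Under $\nu$, the AES power is at most $P$ and the waste is at most $w$. The alphabets are finite, so $\nu\{Y\not\le X\}=O(w)$. Replacing $Y$ by $Y\wedge X$ leaves the AES power unchanged and produces a law in $\M_0$. It follows that $\dist(\mu,\M_0)=O(\eps)$. By Lemma \ref{l:core}a, the leakage per second is at least $\Phi_\delta(\mu)/\delta$. Lemmas \ref{l:psi} and \ref{l:lower} complete the proof.
\end{IEEEproof}

\begin{remark}
A slower meter, a forecast and wasted energy are interchangeable up to a bounded term. In particular, for $P>0$, any fixed positive forecast time or wasted power keeps the leakage per second bounded as $\delta\to0$.
\end{remark}

\subsection{Power Thresholds}

We now identify the leading term of (\ref{e:main}). Let $\varphi_k(x)\in\Y$ be the coordinatewise minimum of the loads reachable from $x$ in at most $k$ jumps, and let
\[
P_k=\E|X-\varphi_k(X)|.
\]
For $k\ge1$ and $P\ge P_{k-1}$, define
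\begin{equation}\label{e:gamma}
\gamma_k(P)=\min\ \E\sum_{x'\ne X}Q(X,x')1\{Y\not\le\varphi_{k-1}(x')\},
\end{equation}
where the minimum is over the laws in $\M(P)$ under which $Y\le\varphi_{k-1}(X)$.

\begin{theorem}\label{t:thr}
For an irreducible generator on the finite set $\X$, there is an integer $k^*\ge1$ such that $0=P_0<P_1<\dots<P_{k^*}=P_\infty$. Let $1\le k\le k^*$ and $\eps\to0$, with $h=w=0$ if $P=0$.

a) If $P_{k-1}<P<P_k$, then $\gamma_k(P)>0$ and
\[
\Lk_{\delta,h,w}(P)=\gamma_k(P)L_k+O(L_{k+1}).
\]

b) If $P=P_{k-1}$, then $\Lk_{\delta,h,w}(P)=\beta_kL_k+O(1)$, where
\[
\beta_k=\sum_{x\ne x'}\pi(x)Q(x,x')1\{\varphi_{k-1}(x)\ne\varphi_{k-1}(x')\}>0.
\]
\end{theorem}

\begin{IEEEproof}
Call $x'\ne x$ a successor of $x$ if $Q(x,x')>0$. Then $\varphi_{k+1}(x)$ is the minimum of $\varphi_k$ over $x$ and its successors, so $P_{k+1}\ge P_k$. If equality holds, then $\varphi_k(x)\le\varphi_k(x')$ for every successor $x'$ of every $x$. By irreducibility, $\varphi_k$ is then constant, and so equal to $\underline x$. Also, $\varphi_k\equiv\underline x$ for $k\ge|\X|-1$. This proves the first assertion, and shows that $\varphi_k$ is not constant for $k<k^*$.

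Let $\D_k=\{(x,y)\in\Z:y\le\varphi_k(x)\}$ and $\D_{-1}=\Z$. For $k\ge1$, a pair lies in $\D_k$ exactly when it lies in $\D_{k-1}$ and stays there after any one jump of the load. Let $\mathcal N_k$ consist of the laws in $\M(P)$ supported in $\D_k$. This set is empty if $P<P_k$. If $P=P_k$, it contains only the law of $(X,\varphi_k(X))$. If $P>P_k$, small perturbations of that law show that $\supp\mathcal N_k=\D_k$.

We show by induction on $k\le k^*$ that $P\ge P_{k-1}$ implies $\M_j=\mathcal N_j$ for $0\le j<k$ and $c_j=0$ for $1\le j<k$. This is trivial for $k=1$. Assume it for $k$, and let $P\ge P_{k-1}$. Then
\[
\B_{k-1}=\D_{k-2}\setminus\supp\mathcal N_{k-1}.
\]
Every jump from $\D_{k-1}$ lands in $\D_{k-2}$. Hence, on $\mathcal N_{k-1}$, the function $f_k$ is the total rate of jumps that leave $\supp\mathcal N_{k-1}$.

If $P=P_{k-1}$, this rate is $\beta_k$, which is positive because $\varphi_{k-1}$ is not constant. As $\M_{k-1}$ is a single point, $\B_k=\emptyset$, and Theorem \ref{t:main} gives b).

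If $P>P_{k-1}$, this rate is the objective of (\ref{e:gamma}), so $c_k=\gamma_k(P)$. It vanishes exactly for the laws in $\mathcal N_k$. When $P<P_k$ there is no such law, so $c_k>0$ by compactness, and Theorem \ref{t:main} gives a). When $P\ge P_k$, we get $c_k=0$ and $\M_k=\mathcal N_k$, which is the induction step.
\end{IEEEproof}

\section{Random Walk Input Loads}\label{sec:rw}

By Theorem \ref{t:thr}, a fixed leakage budget in the original model forces $P\to P_\infty$ as $\delta\to0$. The constants there depend on the chain, so that theorem does not tell us how much power is needed when the load has many levels. We answer this for a basic example.

Let $N=1$ and $\X=\{0,\dots,M\}$, and let the load jump to each neighbouring level at rate $1$. Then $\pi$ is uniform. For a leakage budget of $R$ nats per second, define
\[
P_\delta(R)=\inf\{P:\Lk_{\delta,0,0}(P)\le R\}.
\]
Let $\log^*u$ be the least number of applications of $\ln$ that bring $u$ to at most $1$. In this section $L_0=1/\delta$.

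\begin{theorem}\label{t:star}
For every $R>0$, there are $C<\infty$ and $\delta_0>0$, depending only on $R$, such that for the above load with any $M\ge1$ and $\delta\le\delta_0$,
\[
\big|P_\delta(R)-\E\min\{X,\log^*(1/\delta)\}\big|\le C.
\]
\end{theorem}

\begin{IEEEproof}
We begin with the achievability. To obtain a bound independent of $M$, we adapt the battery policy of Li, Khisti and Mahajan \cite{LKM} to track the load.

Let $\psi:\mathbb Z\to\X$ have period $2M+2$, with $\psi(u)=\psi(2M+1-u)=u$ for $0\le u\le M$. This map is $1$-Lipschitz. Let $U_t$ be the sampled walk on $\mathbb Z$ with rate $1$ in each direction. Given $U_{t-1}=u$, the variable $\psi(U_t)$ has law $K(\psi(u),\cdot)$. The EMU can therefore generate such a walk causally, with $\psi(U_t)=X_t$: it sets $U_1=X_1$, and draws $U_t$ from its conditional law given $U_{t-1}$ and $\psi(U_t)=X_t$. The increments $\xi_t=U_t-U_{t-1}$ are i.i.d. copies of $\xi$, the difference of two independent Poisson$(\delta)$ variables.

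Let $V$ be independent of $\xi$, with a symmetric law $p$ on $\{-r,\dots,r\}$ to be chosen. Draw $V_1\sim p$ independently, and set $T_1=U_1-V_1$. For $t\ge2$, draw $(V_t,\xi_t')$ from the conditional law of $(V,\xi)$ given $V+\xi=V_{t-1}+\xi_t$, and set $T_t=T_{t-1}+\xi'_t$. By induction, $(V_t,\xi'_t)$ has the law of $(V,\xi)$, and $U_t-T_t=V_t$. The output $Y_t=(\psi(T_t)-r)^+$ thus satisfies
\begin{equation}\label{e:rwpower}
0\le X_t-Y_t\le\min\{X_t,r+|V_t|\}.
\end{equation}
The variables $U^n$, $V_1$ and $\xi'_2,\dots,\xi'_{t-1}$ determine $V_{t-1}+\xi_t$. The conditional entropy of $\xi'_t$ given them is $H(\xi|V+\xi)$. Hence
\begin{align*}
I(X^n;Y^n)&\le H(T_1)+I(U^n,V_1;\xi'_2,\dots,\xi'_n)\\
&\le H(T_1)+nI(\xi;V+\xi).
\end{align*}

We now choose $p$. Let $b=\lceil10/R\rceil$, $s_1=100$ and $s_{j+1}=\exp\sqrt{s_j}$, so that $s_{j+1}\ge4s_j$. Let $J$ be the first index with $s_J\ge1/\delta$. The numbers $\tilde s_j=\sqrt{s_j}/4$ satisfy $\tilde s_1=2.5$ and $\tilde s_{j+1}=e^{2\tilde s_j}/4\ge e^{\tilde s_j}$. Therefore $J\le\log^*(1/\delta)+1$. Put $r=b+J$. Let $p(v)$ be proportional to $1$ for $|v|\le b$, and to $1/s_j$ for $|v|=b+j$, $1\le j\le J$. Then $\E|V|\le b+1$, and by (\ref{e:rwpower}) the power is at most
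\[
\E\min\{X,\log^*(1/\delta)\}+2b+2.
\]

To bound the leakage, let $q(v)=(1-\delta^2)p(v)+\delta^22^{-|v|}/3$, which is a law on $\mathbb Z$. We have
\[
I(\xi;V+\xi)\le\E\,D\big(p(\cdot-\xi)\,\|\,q\big).
\]
The event $\xi=0$ contributes at most $-\ln(1-\delta^2)$. The divergence never exceeds $\ln(3/\delta^2)+(r+|\xi|)\ln2$, and $\E[|\xi|;|\xi|\ge2]\le4\delta^2$. So the event $|\xi|\ge2$ contributes $o(\delta)$. The event $|\xi|=1$ has probability at most $2\delta$. On it, by symmetry, the divergence equals $\sum_vp(v)\ln[p(v)/q(v+1)]$. Since $p(v)\le p(v+1)$ for $v<b$, and $p(r)\le\delta$, this is at most
\[
\frac{\ln100+\sum_{j\ge1}s_j^{-1/2}}{2b+1}-\ln(1-\delta^2)+\delta\ln\frac{3\cdot2^{r+1}}{\delta^2}.
\]
The first numerator is less than $5$, and the other two terms tend to zero. Thus $I(\xi;V+\xi)/\delta\le R/2+o(1)$, where the error does not depend on $M$. This proves the upper bound.

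For the converse, let $\delta\le1$ and suppose that $\Lk_{\delta,0,0}(P)\le R$. By Theorem \ref{t:single}, some $\mu\in\M(P)$ has $\Phi_\delta(\mu)\le R\delta$. Let $W$ and $\tilde W$ be the conditional laws of $Y$ given $X$ and given $X'$. Then
\[
\Phi_\delta(\mu)=\sum_{x,x'}\pi(x)K(x,x')D\big(W(\cdot|x)\,\|\,\tilde W(\cdot|x')\big).
\]
Define a law $\mu'$ by $\mu'(0,y)=\mu(0,y)$, and $\mu'(x,y)=\pi(x)\tilde W(y|x-1)$ for $x\ge1$. Keep only the terms $x'=x-1$ in the sum. Since $K(x,x-1)\ge\delta e^{-2\delta}\ge\delta/8$, we obtain $D(\mu\|\mu')\le8R$.

Let $\mathcal E_j=\{(x,y):y\ge1,\ x-y<j\}$ and $a_j=\mu(\mathcal E_j)$, so that $a_0=0$. As $\pi$ is uniform and $\Pr\{X'\ne X\}\le2\delta$,
\[
\mu'(\mathcal E_j)\le\Pr\{(X',Y)\in\mathcal E_{j-1}\}\le a_{j-1}+2\delta.
\]
Data processing with the indicator of $\mathcal E_j$ now gives
\begin{equation}\label{e:rec}
a_j\ln\frac1{a_{j-1}+2\delta}\le A,\qquad A=8R+\ln2.
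\end{equation}

Let $\theta=2\ln(2A+2)>2$, assume $1/\delta\ge\theta$, and let $k$ be the largest index with $L_k\ge\theta$. Then $k\ge\log^*(1/\delta)-1-\log^*\theta$. We claim that $a_j\le2A/L_j$ for $0\le j\le k$. If this holds for $j-1$, then $a_{j-1}+2\delta\le(2A+2)/L_{j-1}$. The logarithm in (\ref{e:rec}) is then at least $L_j-\theta/2\ge L_j/2$, which proves the claim for $j$. Since $L_{j-1}=e^{L_j}\ge2L_j$, it follows that $\sum_{j=1}^ka_j\le4A/\theta$.

Finally, considering $Y=0$ and $Y\ge1$ separately, we see that
\[
X-Y\ge\min\{X,k\}-\sum_{j=1}^k1\{(X,Y)\in\mathcal E_j\}.
\]
Hence $P\ge\E\min\{X,k\}-4A/\theta$, which proves the lower bound.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Single User Scenario}

Consider a user with independent on/off appliances whose holding times are exponential. The total load is Markov if the appliances are identical, or if distinct subsets of them have distinct total powers. In either case, $P_k$ is the mean total power of the $k$ largest appliances that are running, or of all running appliances when there are fewer than $k$. In particular, the $\ln(1/\delta)$ term disappears exactly when the AES can carry, on average, the largest running appliance.

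Take two appliances of unit power, each switching on and off at rate $1$. Then $\pi=(\frac14,\frac12,\frac14)$, $P_1=\frac34$ and $P_2=P_\infty=1$. The first linear program minimizes $2\mu(2,2)+\mu(1,1)$. Its solution moves mass from $(2,2)$ to $(2,1)$ until $P=\frac14$, and then from $(1,1)$ to $(1,0)$ until $P=\frac34$. Beyond this, the second program moves mass from $(2,1)$ to $(2,0)$. Definition \ref{d:lp} gives the following leakage, up to $O(1)$:
\[
\begin{array}{ll}
2L_1,&P=0\ \ (h=w=0),\\[2pt]
(1-2P)L_1+\frac12L_2,&0<P\le\frac14,\\[2pt]
(\frac34-P)L_1+(P-\frac14)L_2,&\frac14<P<\frac34,\\[2pt]
L_2,&P=\frac34,\\[2pt]
2(1-P)L_2,&\frac34<P<1.
\end{array}
\]
The $L_2$ terms in the second and third lines come from upward jumps into $(1,0)$ and $(2,0)$, respectively. These pairs are feasible, but they use the AES inefficiently, so the EMU leaves them quickly and thereby dates the jump. The coefficients are discontinuous in $P$, so the estimate (\ref{e:main}) cannot be uniform in $P$.

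\subsection{Multi-user Scenario}

Suppose that the users' loads are independent irreducible chains, and let $P_{k,i}$ and $\gamma_{k,i}$ refer to user $i$ alone. Each jump changes one coordinate. Hence $\varphi_k$ acts separately on the users, $P_k=\sum_iP_{k,i}$, and the objective of (\ref{e:gamma}) is a sum over the users. For $P_{k-1}<P<P_k$, the leading coefficient is therefore
\[
\gamma_k(P)=\min\Big\{\sum_i\gamma_{k,i}(p_i):p_i\ge P_{k-1,i},\ \sum_ip_i\le P\Big\}.
\]
For i.i.d. exponential loads, the reverse waterfilling of \cite{GG} gives equal power to all users who are not fully hidden. Here the quantity to be equalized first is a number of jumps. Every user receives a reserve of $k-1$ jumps, whatever power this takes, and the remainder goes where it prevents the most exposed jumps per unit of power.

\section{Conclusions}\label{sec:con}

We have bounded the privacy-power function of a stationary finite-state Markov load by a single-letter convex program, which a hold-or-refresh policy attains up to an explicit gap. For sampled irreducible continuous-time chains, we have determined the leakage per second up to a bounded term at every fixed power. Its order is set by the number of successive switching events that the AES can absorb. The higher iterated logarithms are small at any physical sampling rate, so the threshold of most practical interest is $P_1$. At a given rate, Theorem \ref{t:single} provides nonasymptotic bounds.

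We have not determined the bounded term in Theorem \ref{t:main}. Our results also do not cover hidden Markov loads, or an AES with finite storage. Appliances with minimum running times are a natural next case, since the hierarchy relies on one jump being able to follow another arbitrarily soon.

\end{document}
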